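# Gaussian Processes in Polylogarithmic Time per Observation: Inference and Global Training on Arbitrary Inputs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Gaussian process regression in any fixed input dimension $d$ can be carried out to high precision in polylogarithmic time per observation, with no assumption on how the inputs are arranged. We give a deterministic data structure that inserts and deletes observations and reports the posterior mean, the posterior variance and the log marginal likelihood to additive error $\varepsilon$. Each operation takes $\Lambda^{O(d)}$ time, where $\Lambda$ bounds $\log(n/\varepsilon)$ and the bit length of the input numbers. The result covers the Gaussian kernel, Matérn kernels of every smoothness and rational quadratic kernels. From it we compute the likelihood surface over all length-scales, and an $\varepsilon$-optimal global maximizer, in $n\Lambda^{O(d)}$ time. Under the online matrix-vector conjecture, the exponent of the cost per operation must grow linearly with $d$.

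## 1 Introduction

Gaussian processes (GPs) [24] are a standard model in spatial statistics, computer experiments and Bayesian optimization. Their predictions and error bars have closed forms, and so does the marginal likelihood by which their hyperparameters are trained. In many applications the inputs have few coordinates, while the number $n$ of observations is very large or grows over time.

The standard algorithm needs $O(n^3)$ time for one likelihood evaluation and $O(n^2)$ time to absorb one observation. Many approximations are faster, but their guarantees restrict the data. They need a kernel matrix of low numerical rank, or evenly spread inputs, or a small condition number. Training adds a further difficulty, because an optimizer may visit hyperparameters at which these restrictions fail.

Hoang, Hoang, Pham and Woodruff [14] set out the natural goal: polylogarithmic complexity per observation, with guarantees on prediction and model evidence that hold over the whole parameter space. Their analysis requires the inputs to form $O(\log n)$ separated Gaussian clusters of prescribed sizes and widths. They encourage this structure with an auto-encoder whose latent space has four dimensions. We show that in any fixed dimension the goal can be met for every data set. Our contributions are as follows.

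**1.** A decay bound for the inverse of a noisy kernel matrix, valid for arbitrary inputs. Its range grows only as the square root of the logarithm of the signal-to-noise ratio (Section 3.1.1).

**2.** A data structure that maintains the GP posterior and model evidence in polylogarithmic worst-case time per operation. It gives nearly linear time algorithms for likelihoods, predictions, cross-validation and sampling (Sections 3.1.3 and 3.2).

**3.** A nearly linear time algorithm that maximizes the non-convex marginal likelihood globally (Section 3.3).

**4.** Conditional lower bounds. They show that the exponent $O(d)$ of the data structure is optimal up to a constant factor, that the result fails for general stationary kernels, and that training is NP-hard in unbounded dimension (Section 4).

## 2 Related Work

We first fix notation (Section 2.1), and then review spectral representations and existing fast methods (Section 2.2).

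### 2.1 Gaussian Processes (GPs)

Let $f$ be a centered GP on $\mathbb R^d$ with kernel
$$k(x,x')=a\,\kappa\big(|\Theta^{-1/2}(x-x')|\big),\qquad \Theta=\mathrm{diag}[\theta_1^2,\dots,\theta_d^2],\qquad \kappa(0)=1 .$$
An observation is a triple $(x_i,y_i,\sigma_i^2)$, where $y_i$ is $f(x_i)$ plus independent Gaussian noise of variance $\sigma_i^2$. Let $K$ be the Gram matrix, $\Sigma=\mathrm{diag}(\sigma_i^2)$, $Q=K+\Sigma$ and $k_x=(k(x,x_i))_i$. The posterior mean and variance of $f(x)$ are
$$\mu(x)=k_x^\top Q^{-1}y,\qquad v(x)=k(x,x)-k_x^\top Q^{-1}k_x. \tag{1}$$
Training minimizes the negative log marginal likelihood, which up to a constant is
$$\ell=\tfrac12\log\det Q+\tfrac12\,y^\top Q^{-1}y. \tag{2}$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.2 Spectral Representations and Scalable Approximations

**Theorem 1 (Schoenberg [28]).** *Let $\kappa$ be continuous with $\kappa(0)=1$. The kernel $\kappa(|x-x'|)$ is positive semidefinite in every dimension if and only if $\kappa(r)=\int e^{-r^2/(2t)}\,d\nu(t)$ for a probability measure $\nu$ on $(0,\infty]$.*

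Each component has the Fourier representation
$$e^{-|x-x'|^2/(2t)}=\mathbb E\,e^{\mathrm i\,\omega\cdot(x-x')/\sqrt t},\qquad \omega\sim N(0,I_d). \tag{3}$$

Sparse spectrum methods sample frequencies from (3) [2, 14, 18]. Like Nyström and variational methods [5, 21], they replace $K$ by a low-rank matrix. The rank must cover the eigenvalues of $K$ that are well above the noise level. There are typically polynomially many of these for Matérn kernels, and there can be $n$ at short length-scales. Online methods with a fixed set of features [29] have the same limitation.

Fast transforms multiply by $K$ in nearly linear time in low dimension [11, 16, 17]. However, the worst-case bound for conjugate gradients is then about $\sqrt{na}/\sigma$ iterations, and stochastic estimates of $\log\det Q$ have cost polynomial in $1/\varepsilon$. Sketched preconditioning [9] has a cost that grows with the effective dimension. In high dimension, subquadratic products are known at low precision under a sparsity assumption [15], while high-precision regression conditionally needs nearly quadratic time [3].

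Among direct methods, Kalman filters handle half-integer Matérn kernels in one dimension [12]. Hierarchical factorizations [1, 20] and their updates [19] work well in practice, but nearly linear bounds for them in dimension two and above rest on assumptions about numerical ranks.

The closest rigorous results are those of Schäfer, Sullivan and Owhadi [27] and Schäfer, Katzfuss and Owhadi [26]. They compute sparse Cholesky factors in $n\log^{O(d)}(n/\varepsilon)$ time. Their theorems concern Green's functions of elliptic operators at homogeneously distributed points, with fixed data and hyperparameters. We know of no earlier nearly linear bound for computing (2) to high precision at arbitrary inputs, even for a Matérn kernel in the plane. We also know of none for global training, and of no polylogarithmic bound for updates in this generality.

Several of our tools are classical. Proving decay by conjugation with an exponential weight is due to Combes and Thomas [7]. Integrating out a Gaussian field scale by scale is the renormalization group method [4], which has counterparts in multiscale Kalman filters [6] and gamblets [23]. Multilevel lattice expansions of kernels appear in [16, 22], and interpolation of log-determinants across hyperparameters appears in [10]. Our key step is to show that scale-by-scale elimination stays local for every set of inputs.

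## 3 Provable Inference and Training with Polylogarithmic Cost per Observation

Section 3.1 develops the data structure. Section 3.2 applies it to a fixed data set, and Section 3.3 applies it to training.

### 3.1 A Dynamic Multiscale Representation of Gaussian Processes

We proceed in three steps: a decay bound for $Q^{-1}$, the conditions we use, and the main result. After rescaling the inputs we may take $\Theta=I$.

#### 3.1.1 Spectral Perturbations and Decay of the Precision Matrix

In this subsection $\nu$ is a nonnegative measure of total mass $\bar a$, the matrix $K$ is the Gram matrix of $\int e^{-|x-x'|^2/(2t)}d\nu(t)$, and $\Sigma\succeq\sigma^2I$ is diagonal. Put $z=(e^{\mathrm i\omega\cdot x_i/\sqrt t})_{i\le n}$, so that $K=\int\mathbb E[zz^*]\,d\nu$ by (3).

Suppose we multiply the spectrum by a complex factor that is close to $1$ at all but very unlikely frequencies. The next lemma shows that the change is small relative to $Q$, even when $Q$ is badly conditioned.

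**Lemma 1.** *Let $K'=\int\mathbb E[m(t,\omega)\,zz^*]\,d\nu(t)$ for a complex function $m$. Suppose that $\mathbb E\,(|m-1|-\tfrac14)_+\le\sigma^2/(4n\bar a)$ for $\nu$-almost every $t$. Then*
$$\|Q^{-1/2}(K'-K)Q^{-1/2}\|\le\tfrac14 .$$

*Proof.* Let $u,w\in\mathbb C^n$. Use $|m-1|\le\frac14+(|m-1|-\frac14)_+$ and $|z|^2=n$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|u^*(K'-K)w|&\le\int\mathbb E\big[|m-1|\,|z^*u|\,|z^*w|\big]d\nu\\
&\le\tfrac14\sqrt{u^*Ku}\sqrt{w^*Kw}+\tfrac14\sigma^2|u||w|\;\le\;\tfrac14\sqrt{u^*Qu}\sqrt{w^*Qw}.\qquad\square
\end{aligned}
$$

**Theorem 2.** *Suppose $\nu$ is supported on $(0,T]$. For any $n$ inputs in any dimension,*
$$|(Q^{-1})_{ij}|\le\frac{2}{\sigma^2}\exp\left(-\frac{|x_i-x_j|}{12\sqrt{T\log(16+16n\bar a/\sigma^2)}}\right).$$

*Proof.* Let $\xi\in\mathbb R^d$ satisfy $|\xi|^{-2}=144\,T\log(16+16n\bar a/\sigma^2)$, and let $D=\mathrm{diag}(e^{\xi\cdot x_i})$. Take
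$$m=e^{t|\xi|^2/2-\mathrm i\varphi},\qquad\varphi=\sqrt t\,\xi\cdot\omega .$$
Completing the square gives $\mathbb E[m\,e^{\mathrm i\omega\cdot\Delta/\sqrt t}]=e^{\xi\cdot\Delta}e^{-|\Delta|^2/(2t)}$ for all $\Delta\in\mathbb R^d$. Hence $K'=DKD^{-1}$.

Since $e^{t|\xi|^2/2}\le\frac98$, we have $|m-1|\le\frac18+\min(|\varphi|,2)$. Therefore
$$\mathbb E(|m-1|-\tfrac14)_+\le2\Pr(|\varphi|>\tfrac18)\le4e^{-1/(128T|\xi|^2)}\le\frac{\sigma^2}{4n\bar a}.$$
As $D$ commutes with $\Sigma$, Lemma 1 gives $DQD^{-1}=Q^{1/2}(I+E)Q^{1/2}$ with $\|E\|\le\frac14$. Thus $\|DQ^{-1}D^{-1}\|\le2/\sigma^2$. The $(i,j)$ entry of this matrix is $e^{\xi\cdot(x_i-x_j)}(Q^{-1})_{ij}$. Choose $\xi$ in the direction of $x_i-x_j$. $\square$

General bounds for inverses of banded matrices [8] give a range proportional to the square root of the condition number. Here that factor can be as large as $\sqrt{n\bar a}/\sigma$.

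#### 3.1.2 Conditions on the Kernel and the Input

Neither of the following conditions concerns the distribution of the data.

**Condition 1.** There is a constant $C$ such that, for any $\eta\in(0,\frac12)$, one can compute in $\log^{O(1)}(1/\eta)$ time weights $w_s\ge0$ and variances $t_s\in[\eta^C,\eta^{-C}]$ with
$$\sup_{r\ge0}\Big|\kappa(r)-\sum_sw_se^{-r^2/(2t_s)}\Big|\le\eta .$$

**Condition 2.** The integer $\Lambda\ge2$ is at least $d$, $\log n$ and $\log(1/\varepsilon)$. Every input number is a ratio of integers with at most $\Lambda$ bits, and the noise variances are positive.

The Gaussian kernel satisfies Condition 1 trivially. Matérn and rational quadratic kernels satisfy it by Lemma 2 in Appendix A.

Running times count bit operations. Implied constants may depend on $\kappa$ but not on $d$. For fixed $d$, inputs of $O(\log n)$ bits and $\varepsilon=n^{-O(1)}$, we have $\Lambda=O(\log n)$.

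#### 3.1.3 Main Results

**Theorem 3.** *Under Conditions 1 and 2, there is a deterministic data structure that starts empty and supports any sequence of $n$ operations of the following kinds:*

- *insert an observation, or delete a stored one;*
- *given $x\in\mathbb R^d$, return $\mu(x)$ and $v(x)$ for the current observations;*
- *return $\log\det Q$ and $y^\top Q^{-1}y$ for the current observations.*

*Every answer has additive error at most $\varepsilon$. Each operation takes $\Lambda^{O(d)}$ time in the worst case, and the space used is $n\Lambda^{O(d)}$.*

**Proof Sketch.** Group the Gaussian components of the kernel into $O(\Lambda)$ dyadic scales. Let $Q_j$ be the covariance formed by the noise and the $j$ finest scales. The full precision matrix may have long-range entries, but Theorem 2 shows that $Q_j^{-1}$ has short range relative to scale $j$.

The remaining components are smooth at scale $j$. They interact with the data only through the compression $A_j$ of $Q_j^{-1}$ to a lattice at that scale, and $A_j$ is essentially banded. Passing from $A_j$ to $A_{j+1}$ requires one matrix inverse. By Theorem 2 applied to $Q_{j+1}$, that inverse is also essentially banded, so each of its columns can be computed in a small window.

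The windows double in width from one scale to the next. One observation therefore affects only $\Lambda^{O(d)}$ stored numbers per scale. The recursion maintains $y^\top Q^{-1}y$, and the other quantities are read off from trial insertions. Appendix A gives the full proof.

Appendix A also gives two extensions. Matérn kernels allow zero noise at distinct inputs. Moreover, Theorem 3 holds for every kernel in Theorem 1, given a quadrature table that depends only on $\kappa$ and $\Lambda$.

### 3.2 Prediction and Model Evidence

**Corollary 1.** *Under Conditions 1 and 2, given $n$ observations and $n$ test inputs, the following can be computed to entrywise error $\varepsilon$ in $n\Lambda^{O(d)}$ time:*

1. *the evidence $\ell$ and the vector $Q^{-1}y$;*
2. *all test means and variances, and all leave-one-out means and variances;*
3. *with probability at least $1-\varepsilon$, a joint posterior draw of $f$ at the test inputs.*

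*Proof.* Apply Theorem 3 with $\Lambda$ enlarged by a constant factor, and insert all observations. Since $Q^{-1}y=\Sigma^{-1}(y-(\mu(x_i))_i)$, item 1 takes $O(n)$ queries. A leave-one-out prediction takes one deletion, one query and one insertion.

For item 3, visit the test inputs in turn. At each, draw an observation with noise variance $\varepsilon^2/(100\Lambda)$ from the computed predictive law, and insert its rounded value. While all values are at most $e^{O(\Lambda)}$, each draw is within total variation distance $\varepsilon/(4n)$ of its true conditional law. Under the true law, with probability at least $1-\varepsilon/2$, all values obey this bound and all added noise terms are at most $\varepsilon/2$. Coupling the draws one at a time proves the claim. $\square$

If $\Lambda=\log^{O(1)}n$, the total time is $n^{1+o(1)}$ whenever $d=o(\log n/\log\log n)$.

### 3.3 Optimizing over the Entire Parameter Space

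Now let all observations have noise variance $\sigma^2$. The parameter space $\mathcal P$ consists of all $(\theta_1,\dots,\theta_d)\in(0,\infty)^d$, with $a$ and $\sigma^2$ in prescribed closed subintervals of $[2^{-\Lambda},2^\Lambda]$. For Matérn and rational quadratic kernels, $\mathcal P$ may also include the shape parameter $\alpha$, ranging over a fixed compact subinterval of $(0,\infty)$.

**Theorem 4.** *Under Conditions 1 and 2, a deterministic algorithm running in $n\Lambda^{O(d)}$ time outputs:*

1. *an explicit function $\hat\ell$, described by $\Lambda^{O(d)}$ bits, with $\sup_{\mathcal P}|\hat\ell-\ell|\le\varepsilon$;*
2. *functions of the same size and uniform accuracy for $\mu(x)$ and $v(x)$, at each of $n$ given test inputs $x$;*
3. *a point of $\mathcal P$ at which $\ell\le\inf_{\mathcal P}\ell+\varepsilon$.*

**Proof Sketch.** A small complex change of the log-hyperparameters is another perturbation covered by Lemma 1. Hence $\ell$ is holomorphic in a strip of width $\Omega(1/\Lambda)$, whatever the data. It is then determined to high precision by $\Lambda^{O(d)}$ values, each supplied by Corollary 1. The resulting piecewise polynomial is minimized by real algebraic methods. Appendix B gives the full proof.

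The error $\varepsilon$ is on the total log likelihood, with no normalization by $n$. So for any prior on $\mathcal P$, the hyperparameter posterior density defined by $\hat\ell$ is within a factor $e^{\pm2\varepsilon}$ of the true one everywhere.

## 4 Lower Bounds

We use the following consequence of the online matrix-vector (OMv) conjecture [13]. An algorithm receives a Boolean $N\times N$ matrix $M$ and then $N$ pairs $(u,w)$ of Boolean vectors. It must decide whether $u^\top Mw>0$ before seeing the next pair. The conjecture rules out total time $O(N^{3-\gamma})$ for every $\gamma>0$.

**Theorem 5.** *Parts (a) and (b) assume the OMv conjecture and concern the amortized time of the operations in Theorem 3.*

*(a) For the Gaussian kernel in fixed dimension $d\ge5$, time $O(\Lambda^c)$ is impossible for every $c<d/4-1$. For $d=\Theta(\log n/\log\log n)$ and $\Lambda=\log^{O(1)}n$, time $O(n^{1/2-\gamma})$ is impossible for every $\gamma>0$.*

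*(b) For the stationary kernel $e^{-(x_1-x_1')^2/2}+e^{-(x_2-x_2')^2/2}$ on $\mathbb R^2$, with $\Lambda=O(\log n)$, time $O(n^{1/2-\gamma})$ is impossible for every $\gamma>0$.*

*(c) For the Gaussian kernel with $d$ part of the input, approximating $\inf_{\mathcal P}\ell$ to inverse polynomial additive error is NP-hard.*

The proof is in Appendix C. By Theorems 3 and 5(a), $\log n/\log\log n$ is conditionally the threshold dimension for subpolynomial time per operation with polylogarithmically many bits of precision.

## 5 Conclusion

In fixed dimension, GP inference and global training with the usual radial kernels take nearly linear time on every data set. Clustering, even spacing, low rank and good conditioning are all unnecessary. These are asymptotic results. The constant in the exponent $O(d)$ produced by our proof is large, and we report no experiments. Finding the best exponent and a practical implementation remain open.

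## A Intermediate Results for Theorem 3

In Appendices A and B we assume, without loss of generality, that $\Lambda$ exceeds a sufficiently large constant.

### A.1 Reduction to a Finite Mixture

**Lemma 2.** *Matérn and rational quadratic kernels with shape parameter $\alpha>0$ satisfy Condition 1. The same variances $t_s$ can be used for all $\alpha$ in a compact subinterval of $(0,\infty)$.*

*Proof.* These kernels are the Gamma mixtures
$$\kappa(r)=\int_{\mathbb R}\frac{\alpha^\alpha}{\Gamma(\alpha)}e^{-\alpha(e^s-s)}\exp\big(-r^2e^{\mp s}/2\big)\,ds, \tag{4}$$
with the upper sign for Matérn. In the strip $|\mathrm{Im}\,s|<\pi/3$ the integrand is holomorphic and tends to zero uniformly at both ends. Its absolute integral along each horizontal line is at most $2^\alpha$. By [30, Theorem 5.1], the trapezoidal rule with step $h$ then has error at most $2^{\alpha+1}/(e^{2\pi^2/(3h)}-1)$, for every $r$.

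Take $h=c/\log(1/\eta)$ and discard the nodes with $e^s-s>C\log(1/\eta)$. For small $c$ and large $C$, both steps cost at most $\eta/2$. The remaining weights are positive, and the remaining nodes satisfy $|s|\le e^s-s\le C\log(1/\eta)$. $\square$

Under Condition 2, the quantities $\|Q^{-1}\|$, $|y|$ and $|k_x|$ are at most $e^{O(\Lambda)}$. Replacing $\kappa$ by the mixture in Condition 1 therefore changes the terms of (1) and (2) by at most $e^{O(\Lambda)}\eta$. We choose $\eta=e^{-O(\Lambda)}$ to make this at most $\varepsilon/8$. From now on the kernel is this finite mixture. Its total mass is at most $2a$, and $|\log t_s|=O(\Lambda)$.

### A.2 Lattices and Local Matrices

Take $\Theta=I$ and set $L=\Lambda^4$. Choose $J=O(\Lambda)$ and a power of four $\tau_0$ such that, with $\tau_j=4^j\tau_0$, each $t_s$ lies in some interval $[4\tau_j,16\tau_j)$ with $0\le j<J$. We say that this component belongs to *level* $j$. Let $K_j$ be the Gram matrix of the level-$j$ components, and put
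$$Q_j=\Sigma+\sum_{i<j}K_i,\qquad h_j=\sqrt{\tau_j/L},\qquad\Gamma_j=h_j\mathbb Z^d,\qquad\rho_j=L^2\sqrt{\tau_j}.$$
Thus $Q_0=\Sigma$ and $Q_J=Q$.

Let $p_t$ be the density of $N(0,tI_d)$. For $u,u'\in\Gamma_j$ and $u''\in\Gamma_{j+1}$ define
$$\Phi_j(i,u)=h_j^d\,p_{\tau_j}(x_i-u),\qquad P_j(u,u'')=h_{j+1}^d\,p_{3\tau_j}(u-u''),$$
$$W_j(u,u')=a\sum_{s\text{ in level }j}w_s(2\pi t_s)^{d/2}\,p_{t_s-2\tau_j}(u-u').$$
The operator $W_j$ on $\ell^2(\Gamma_j)$ is positive semidefinite. Its entries are at most $2^{d/2+1}a\,e^{-|u-u'|^2/(28\tau_j)}$.

Write $X\lesssim Y$ if $X\le e^{O(\Lambda^2)}Y$, with a constant independent of $j$. Write $M\approx M'$ if $\|M-M'\|\lesssim e^{-L}$.

Consider matrices whose rows and columns are indexed by the inputs, by $\Gamma_j$ or by $\Gamma_{j+1}$. Call such a matrix *local* at level $j$ if, for some absolute constant $c>0$,
$$|M(u,u')|\lesssim\exp\big(-c|u-u'|/(\Lambda\sqrt{\tau_j})\big).$$
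Let $[M]_j$ denote $M$ with its entries at distance greater than $\rho_j$ set to zero.

Over any of these index sets, $\sum_u\exp(-c|x-u|/(\Lambda\sqrt{\tau_j}))\le n+\Lambda^{O(d)}\lesssim1$, uniformly in $x$. Also, a ball of radius $O(\rho_j)$ contains $\Lambda^{O(d)}$ lattice points. The operator norm is at most the largest absolute row or column sum, so we obtain three facts.

- **(F1)** A local matrix has norm $\lesssim1$. A product of boundedly many local matrices is local.
- **(F2)** If $M$ is local, then $[M]_j\approx M$.
- **(F3)** If $M$ is indexed by $\Gamma_j$, then $\|[M]_j\|\lesssim\sup_{u,u'}|M(u,u')|$.

The matrices $\Phi_j$, $W_j$ and $P_j$ are local by inspection. The matrices $Q_j^{-1}$ and $Q_{j+1}^{-1}$ are local at level $j$ by Theorem 2 with $T=16\tau_j$.

**Lemma 3.** $\Phi_jW_j\Phi_j^\top\approx K_j$ *and* $\Phi_jP_j\approx\Phi_{j+1}$.

*Proof.* Let $t,t'\ge\tau_j$ and put $t''=tt'/(t+t')\ge\tau_j/2$. For a point $\bar x$ independent of $u$,
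$$p_t(x-u)\,p_{t'}(u-x')=p_{t+t'}(x-x')\,p_{t''}(u-\bar x).$$
By Poisson summation,
$$\Big|h_j^d\sum_{u\in\Gamma_j}p_{t''}(u-\bar x)-1\Big|\le\sum_{m\in\mathbb Z^d\setminus\{0\}}e^{-\pi^2L|m|^2}\le e^{-L}.$$
So the lattice convolution of $p_t$ and $p_{t'}$ equals $p_{t+t'}$ up to a factor $1\pm e^{-L}$. Apply this once to $\Phi_jP_j$ and twice to each component of $\Phi_jW_j\Phi_j^\top$. All terms are nonnegative, so each entry has relative error at most $3e^{-L}$. The claim follows from (F1). $\square$

### A.3 Eliminating One Scale

Define
$$A_j=\Phi_j^\top Q_j^{-1}\Phi_j,\qquad b_j=\Phi_j^\top Q_j^{-1}y,\qquad q_j=y^\top Q_j^{-1}y,\qquad G_j=(I+A_jW_j)^{-1}.$$
The matrix $A_j$ is positive semidefinite and local. For any bounded positive semidefinite $A$ and $W$,
$$(I+AW)^{-1}=I-A^{1/2}(I+A^{1/2}WA^{1/2})^{-1}A^{1/2}W .$$
Hence $G_j$ exists, and
$$\|(I+AW)^{-1}\|\le1+\|A\|\|W\|. \tag{5}$$

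**Lemma 4.** *There is a local matrix $G_j'$ with $G_j\approx G_j'$. Moreover,*
$$A_{j+1}\approx P_j^\top G_jA_jP_j,\qquad b_{j+1}\approx P_j^\top G_jb_j,\qquad q_{j+1}\approx q_j-b_j^\top W_jG_jb_j .$$

*Proof.* Let $\hat Q=Q_j+\Phi_jW_j\Phi_j^\top$. Both $\hat Q$ and $Q_{j+1}$ dominate $\Sigma$, so Lemma 3 gives $\hat Q^{-1}\approx Q_{j+1}^{-1}$. From $\Phi_j^\top Q_j^{-1}\hat Q=(I+A_jW_j)\Phi_j^\top$ we get
$$\Phi_j^\top\hat Q^{-1}=G_j\Phi_j^\top Q_j^{-1}. \tag{6}$$
Consequently
$$G_j=I-G_jA_jW_j=I-\Phi_j^\top\hat Q^{-1}\Phi_jW_j\approx I-\Phi_j^\top Q_{j+1}^{-1}\Phi_jW_j ,$$
and the last matrix is local by (F1).

The relations for $A_{j+1}$ and $b_{j+1}$ follow from (6) and $\Phi_{j+1}\approx\Phi_jP_j$. The relation for $q_{j+1}$ follows from (6) and the identity $Q_j^{-1}-\hat Q^{-1}=Q_j^{-1}\Phi_jW_j\Phi_j^\top\hat Q^{-1}$. $\square$

The algorithm runs a truncated version of this recursion. Put $\tilde\Phi=[\Phi_0]_0$, $\tilde W_j=[W_j]_j$ and $\tilde P_j=[P_j]_j$. Start from
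$$\tilde A_0=[\tilde\Phi^\top\Sigma^{-1}\tilde\Phi]_0,\qquad\tilde b_0=\tilde\Phi^\top\Sigma^{-1}y,\qquad\tilde q_0=y^\top\Sigma^{-1}y. \tag{7}$$

For $u\in\Gamma_j$, let $S$ be the set of lattice points within distance $\rho_j$ of $u$. Write $M_S$ for the principal submatrix on $S$. Define column $u$ of $\tilde G_j$ to be
$$\big(I+(\tilde A_j)_S(W_j)_S\big)^{-1}e_u, \tag{8}$$
extended by zero outside $S$. Then set
$$\tilde A_{j+1}=[\tilde P_j^\top\tilde G_j\tilde A_j\tilde P_j]_{j+1},\qquad\tilde b_{j+1}=\tilde P_j^\top\tilde G_j\tilde b_j,\qquad\tilde q_{j+1}=\tilde q_j-\tilde b_j^\top\tilde W_j\tilde G_j\tilde b_j. \tag{9}$$

**Lemma 5.** *All inverses in (8) exist, and $|\tilde q_J-y^\top Q^{-1}y|\le e^{-L/2}$. This remains true if each matrix, vector and scalar in (7)–(9) is perturbed by an amount $\lesssim e^{-L}$.*

*Proof.* Let
$$\delta_j=e^{-L}+\|\tilde A_j-A_j\|+|\tilde b_j-b_j|+|\tilde q_j-q_j|.$$
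By (F1)–(F3), $\delta_0\lesssim e^{-L}$. We show that $\delta_j\le e^{-L/2}$ implies $\delta_{j+1}\lesssim\delta_j$. We drop the index $j$ from the matrices.

Fix $u$, let $\Pi$ be the coordinate projection onto its window $S$, and put $g=Ge_u$. By Lemma 4 and (F1), both $G$ and $WG$ are $\approx$ local matrices. So (F2) gives $\Pi g\approx g$ and $\Pi Wg\approx Wg$. It follows that
$$(I+A_SW_S)\Pi g=\Pi(g+A\Pi W\Pi g)\approx\Pi(g+AWg)=e_u. \tag{10}$$

The matrices $A_S$ and $W_S$ are positive semidefinite, so (5) gives $\|(I+A_SW_S)^{-1}\|\lesssim1$. The matrix inverted in (8) differs from $I+A_SW_S$ by $\lesssim\delta_j\le e^{-L/2}$. By a Neumann series, it too has an inverse of norm $\lesssim1$. By (10), the vector (8) is then within distance $\lesssim\delta_j$ of $g$.

This holds for every column. Applying (F3) to $\tilde G-G$, and using $[G]_j\approx G$, gives $\|\tilde G-G\|\lesssim\delta_j$.

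Now compare (9) with Lemma 4. Every factor has norm $\lesssim1$ and error $\lesssim\delta_j$. Since $A_{j+1}$ is local at level $j+1$, facts (F2) and (F3) show that the final truncation preserves an error bound of this form. Thus $\delta_{j+1}\lesssim\delta_j$.

By induction, $\delta_j\le e^{O((j+1)\Lambda^2)-L}$. As $J=O(\Lambda)$ and $L=\Lambda^4$, this is at most $e^{-L/2}$ for all $j\le J$. The additional perturbations are absorbed in the same inequalities. $\square$

### A.4 Updates and Queries

**Lemma 6.** *The value $\tilde q_J$ can be maintained under insertions and deletions in $\Lambda^{O(d)}$ worst-case time per update and $n\Lambda^{O(d)}$ space.*

*Proof.* At each $u\in\Gamma_j$ we store *primary data*, namely row $u$ of $\tilde A_j$ and the entry $\tilde b_j(u)$. We also store *secondary data*, namely column $u$ of $\tilde G_j-I$ and the summand $\tilde b_j(u)\,(\tilde W_j\tilde G_j\tilde b_j)(u)$. Only nonzero records are kept, in a balanced search tree. We maintain the total of the summands at each level.

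By (8) and (9), the secondary data at a point of $\Gamma_j$ depend only on level-$j$ primary data within distance $3\rho_j$. The same holds for the primary data at a point of $\Gamma_{j+1}$. Since $\rho_{j+1}=2\rho_j$, the primary data at $u\in\Gamma_j$ depend only on observations within distance
$$\rho_0+3\sum_{i<j}\rho_i\le3\rho_j .$$
So the whole record at $u$ depends only on observations within $6\rho_j$. It is zero if there are none.

The quantities in (7) are sums of one contribution per observation, and each contribution has $\Lambda^{O(d)}$ nonzero entries. To update at $x$, add or subtract this contribution. Then recompute the remaining data within $6\rho_j$ of $x$, in increasing order of $j$. This touches $\Lambda^{O(d)}$ records per level. Each needs linear algebra on matrices of order $\Lambda^{O(d)}$.

For the bit complexity, round all Gaussian matrix entries and stored values to multiples of $4^{-L}$, as Lemma 5 allows. Solve (8) over the rationals in polynomial time. In (7), round each observation's contribution separately, so that a deletion exactly undoes an insertion. The state then depends only on the current observations, and errors do not accumulate across updates. $\square$

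**Proof of Theorem 3.** Lemmas 5 and 6 maintain $q=y^\top Q^{-1}y$ to error $e^{-L/2}$.

To answer a query at $x$, temporarily insert $(x,s,1)$ for each $s\in\{-1,0,1\}$ in turn, and let $q(s)$ be the resulting quadratic form. The Schur complement formula gives $q(s)=q+(s-\mu(x))^2/(1+v(x))$. Hence
$$q(1)+q(-1)-2q(0)=\frac{2}{1+v(x)},\qquad q(-1)-q(1)=\frac{4\mu(x)}{1+v(x)} .$$
Since $v(x)$ and $|\mu(x)|$ are at most $e^{O(\Lambda)}$, we recover both to error $e^{O(\Lambda)-L/2}$.

Inserting $(x_i,y_i,\sigma_i^2)$ adds $\log(v(x_i)+\sigma_i^2)$ to $\log\det Q$, where $v$ is evaluated before the insertion. A deletion subtracts the same expression, with $v$ evaluated after the deletion. A running sum of these terms has error at most $ne^{O(\Lambda)-L/2}\le\varepsilon/2$. Adding the error from Section A.1 completes the proof. $\square$

**Zero noise.** For a Matérn kernel and any constant $C$, the measure $\nu$ has mass at least $e^{-O(\Lambda)}$ on $t\le e^{-C\Lambda}$. For distinct inputs and large $C$, the Gram matrices of these components dominate $I/2$ by diagonal dominance. So $K\succeq e^{-O(\Lambda)}I$, and zero noise can be replaced by noise $e^{-O(\Lambda)}$ with negligible error.

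**Other radial kernels.** Let $\nu$ be any measure in Theorem 1. The logarithms of all nonzero scaled distances are $O(\Lambda)$ in absolute value. So the mass of $\nu$ outside $[e^{-C\Lambda},e^{C\Lambda}]$ can be moved to the nearest endpoint with negligible error.

The function $t\mapsto e^{-r^2/(2t)}$ is bounded by $1$ on $\mathrm{Re}\,t>0$. On each dyadic interval, its Taylor polynomial of degree $m$ about the midpoint therefore has error at most $3^{-m}$. By Carathéodory's theorem, $m+1$ nonnegative atoms match the moments of $\nu$ on that interval up to degree $m$. Taking $m=O(\Lambda)$ gives a table of $O(\Lambda^2)$ components, which replaces Condition 1 in the proof of Theorem 3.

## B Intermediate Results for Theorem 4

Replace $\kappa$ by the finite mixture of Section A.1. The resulting error is uniform over $\mathcal P$. Use the coordinates
$$\psi=(\log\theta_1^2,\dots,\log\theta_d^2,\log a,\log\sigma^2),$$
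with $\alpha$ appended if it is being trained. There are $p\le d+3$ coordinates.

**Lemma 7.** *For a sufficiently large constant $C$, clipping every $\log\theta_c^2$ to $[-C\Lambda,C\Lambda]$ changes $\ell$, $\mu(x)$ and $v(x)$ by at most $\varepsilon/8$.*

*Proof.* Each Gaussian component is a product of factors $\exp(-\Delta_c^2/(2t_s\theta_c^2))$, where $\Delta_c$ is a difference of coordinates. Either $\Delta_c=0$ or $|\log(\Delta_c^2/t_s)|=O(\Lambda)$. If clipping changes a factor, then its old and new values are both within $e^{O(\Lambda)-C\Lambda}$ of $0$, or both that close to $1$. The kernel entries, and hence (1) and (2), change by at most $e^{O(\Lambda)-C\Lambda}$. $\square$

Let $\mathcal B$ be the resulting box of parameters. Its sides have length $O(\Lambda)$.

**Lemma 8.** *There is a constant $c_0>0$ with the following property. For every $\psi\in\mathcal B$, the functions $\ell$, $\mu(x)$ and $v(x)$ extend holomorphically to the polydisc of radius $\varrho=c_0/\Lambda$ about $\psi$, where their modulus is at most $e^{O(\Lambda)}$.*

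*Proof.* Let $\zeta\in\mathbb C^p$ have all coordinates of modulus at most $\varrho$. For real $s$,
$$\exp(-s^2e^{-\zeta_c}/2)=\mathbb E\Big[e^{\mathrm i\omega_cs}\exp\big(\zeta_c/2-(e^{\zeta_c}-1)\omega_c^2/2\big)\Big].$$
So $K(\psi+\zeta)$ is obtained from $K(\psi)$ as in Lemma 1, with multiplier $m=e^\chi$, where
$$\chi=\zeta_{d+1}+\tfrac12\sum_{c\le d}\big(\zeta_c-(e^{\zeta_c}-1)\omega_c^2\big).$$
If $\alpha$ varies, (4) adds a term of size $O(\varrho\Lambda)$ to $\chi$, because the retained nodes have $e^s-s=O(\Lambda)$. In either case, $|\chi|=O(\varrho(\Lambda+|\omega|^2))$.

Fix a large constant $C_1$ and then take $c_0$ small. Then $|m-1|\le\frac14$ whenever $|\omega|^2\le C_1\Lambda$, and $|m|\le2e^{|\omega|^2/8}$ everywhere. Hence
$$\mathbb E(|m-1|-\tfrac14)_+\le3e^{-C_1\Lambda/8}\,\mathbb E\,e^{|\omega|^2/4}=3\cdot2^{d/2}e^{-C_1\Lambda/8}\le\frac{\sigma^2}{8na}.$$

Lemma 1 therefore applies. The noise variance changes by at most $\sigma^2/4$, so
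$$Q(\psi+\zeta)=Q(\psi)^{1/2}\big(I+E(\zeta)\big)Q(\psi)^{1/2},\qquad\|E(\zeta)\|\le\tfrac12 ,$$
with $E$ holomorphic. Thus $\|Q(\psi+\zeta)^{-1}\|\le2/\sigma^2$, and $\log\det Q(\psi)+\mathrm{tr}\log(I+E(\zeta))$ extends the log-determinant. The kernel entries remain $O(a)$ because $\mathrm{Re}\,e^{-\zeta_c}>0$. The bounds now follow from (1) and (2). $\square$

**Proof of Theorem 4.** Cover $\mathcal B$ by $\Lambda^{O(d)}$ cubes of half-side $\varrho/2$ with centers in $\mathcal B$. Let $F$ be one of $\ell$, $\mu(x)$ and $v(x)$, and put $D=\Lambda^2$. By Lemma 8 and Cauchy's estimates, truncating the Taylor series of $F$ at degree $D$ in each variable has error at most $e^{O(\Lambda)}p\,2^{p-D}$ on a cube.

Interpolation at the $(D+1)^p$ tensor Chebyshev nodes of the cube has Lebesgue constant at most $(D+1)^p=e^{O(\Lambda\log\Lambda)}$. If the node values are known to error $2^{-D}$, the interpolant therefore has error at most $e^{O(\Lambda\log\Lambda)}2^{-D}\le\varepsilon/16$.

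Corollary 1, with precision parameter $O(\Lambda^2)$, supplies the values of all the functions $F$ at one node in $n\Lambda^{O(d)}$ time. Rounding the parameters at a node is harmless, since $F$ is $e^{O(\Lambda)}$-Lipschitz by Cauchy's estimates. There are $\Lambda^{O(d)}$ nodes in total. Round the coefficients of the interpolants to $\Lambda^{O(1)}$ bits, at a further cost of $\varepsilon/16$, and compose with the clipping map. This proves items 1 and 2 with total error at most $3\varepsilon/8$.

For item 3 we use Renegar's theorem [25]. It decides the real solvability of $m$ polynomial inequalities of degree at most $D'$ in $p$ variables, with $B$-bit coefficients, in $(mD')^{O(p)}B^{O(1)}$ time. Hence we can decide in $\Lambda^{O(d)}$ time whether an interpolant is at most a given value somewhere in a given rational box.

Bisect on the value to locate the minimum of $\hat\ell$ over $\mathcal B$ within $\varepsilon/8$. Then bisect the relevant box repeatedly, cycling through the coordinates and keeping a half on which the inequality is solvable. The gradient of the interpolant is at most $e^{\Lambda^{O(1)}}$. So $\Lambda^{O(1)}$ steps give a point where $\hat\ell\le\inf\hat\ell+\varepsilon/4$. At that point,
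$$\ell\le\inf_{\mathcal P}\ell+2\cdot\tfrac{3\varepsilon}{8}+\tfrac\varepsilon4=\inf_{\mathcal P}\ell+\varepsilon.\qquad\square$$

## C Proof of Theorem 5

**Part (a).** Let $d'=\lfloor(d-1)/2\rfloor$, and let $\delta^2=C\log N$ for a large constant $C$. Put $R=\delta N^{1/(d'-1)}$ and $H^2=4R^2+\delta^2$.

On the sphere of radius $R$ in $\mathbb R^{d'}$, a cap of chordal radius $\delta$ has relative measure at most $\frac12(\delta/R)^{d'-1}=\frac1{2N}$. So we can greedily choose points $\xi_1,\dots,\xi_N$ on this sphere at mutual distance at least $\delta$.

Use the Gaussian kernel with $a=1$ and $\Theta=I$. Choose the noise so that $\beta:=1/(1+\sigma^2)$ equals $e^{-H^2/2}$. In $\mathbb R\times\mathbb R^{d'}\times\mathbb R^{d'}$, place an observation of value $1$ at the origin. Place observations of value $0$ at
$$(H,\xi_i,0)\ \text{ if }u_i=1,\qquad(2H,\xi_i,\xi_j)\ \text{ if }M_{ij}=1,\qquad(3H,0,\xi_j)\ \text{ if }w_j=1 .$$
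Query the mean at $x_*=(4H,0,0)$. Loading $M$ and processing all $N$ pairs takes $n=O(N^2)$ operations.

Since $Q=\beta^{-1}I+(K-I)$ and $n\beta\le\frac12$, the Neumann series writes $\mu(x_*)$ as a sum over walks from the origin to $x_*$ through observed points. A walk with $m$ steps $\Delta_1,\dots,\Delta_m$ contributes
$$(-1)^{m-1}\prod_{l=1}^m\beta\,e^{-|\Delta_l|^2/2}.$$
Write the first coordinate of $\Delta_l$ as $s_lH$, with $s_l\in\mathbb Z$. Then $\sum_ls_l=4$, and so
$$\sum_l(1+s_l^2)=8+\sum_l(s_l-1)^2 .$$

Put $V=e^{-4H^2-2R^2}$. There are two kinds of walks.

- If some $s_l\ne1$, the term has modulus at most $e^{-\max(9,m)H^2/2}$. These terms total $O(n^9)e^{-9H^2/2}=O(n^9)Ve^{-\delta^2/2}$.
- Otherwise the walk passes through points $(H,\xi_i,0)$, $(2H,\xi_{i'},\xi_{j'})$ and $(3H,0,\xi_j)$. It contributes $-V\exp(-\frac12|\xi_i-\xi_{i'}|^2-\frac12|\xi_j-\xi_{j'}|^2)$.

Therefore
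$$-\mu(x_*)/V=u^\top Mw+O(n^9e^{-\delta^2/2}).$$
For large $C$, an answer with error $\varepsilon=V/4$ decides whether $u^\top Mw>0$. After rounding the inputs, this needs
$$\Lambda=O(d+H^2)=O\big(d+N^{2/(d'-1)}\log N\big).$$

For fixed $d$, time $O(\Lambda^c)$ per operation with $c<(d'-1)/2$ gives total time $O(N^{3-\gamma})$ for some $\gamma>0$. The first claim follows because $(d'-1)/2\ge d/4-1$. For $d=\Theta(\log N/\log\log N)$ we have $\Lambda=\log^{O(1)}N$, which gives the second claim.

**Part (b).** Form the bipartite graph of $M$. Add a right vertex $s$ joined to the left vertices $i$ with $u_i=1$. Add a left vertex $t$ joined to the right vertices $j$ with $w_j=1$. Number both new vertices $N+1$. The distance from $s$ to $t$ is at least three, and the number of paths of length three is $u^\top Mw$.

For each edge $(i,j)$, insert an observation at $(Ni,Nj)$ with noise variance $1/\beta$, where $\beta=N^{-5}$. Up to errors $e^{-\Omega(N^2)}$ in the covariances, $f(Ni,Nj)=Z_i+Z'_j$ for independent standard normal variables $Z_i$ and $Z'_j$.

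The posterior covariance matrix of these variables is $(I+\beta B)^{-1}$, where $B$ is the sum of the degree and adjacency matrices of the graph. Since $\|B\|\le2N+2$,
$$\mathrm{Cov}(Z_t,Z'_s)=-\beta^3\,u^\top Mw+O(\beta^4N^4)=-\beta^3\big(u^\top Mw+O(1/N)\big).$$
Variance queries at $(Nt,Ns)$, $(Nt,0)$ and $(0,Ns)$ return $\mathrm{Var}(Z_t+Z'_s)$, $\mathrm{Var}(Z_t)+1$ and $\mathrm{Var}(Z'_s)+1$. These determine the covariance. The reduction uses $n=O(N^2)$ operations with $\Lambda=O(\log N)$, which proves the claim.

**Part (c).** We reduce from Max-Cut on a graph with $m$ edges. Use one coordinate for each vertex and one extra coordinate, numbered $0$. Write $r_c=e^{-1/(2\theta_c^2)}\in(0,1)$.

The data consist of $n=8m+2$ points, arranged in pairs. The pairs are placed at distinct multiples of $n$ along coordinate $0$. Each edge $\{c,c'\}$ receives four pairs:

- one with values $(1,1)$, whose points differ by $e_c$;
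- one with values $(1,1)$, whose points differ by $e_{c'}$;
- two with values $(1,-1)$, whose points differ by $e_c+e_{c'}$.

The last pair has values $(Y,-Y)$ with $Y=20m$, and its points differ by $e_0$.

Let $\bar K$ be the Gram matrix at unit amplitude. If $\theta_0\ge1$, the last pair has norm at most $Y$ in the reproducing kernel Hilbert space. Then $y^\top\bar Ky\le(Y+8m)^2<2Y^2$. If $\theta_0<1$, kernel values between different pairs are $e^{-\Omega(n^2)}$, and
$$y^\top\bar Ky=2Y^2(1-r_0)+8m+2\sum_{\{c,c'\}}(r_c+r_{c'}-2r_cr_{c'})+o(1).$$
The sum over edges is multilinear, so its supremum is the size $\mathrm{OPT}$ of a maximum cut. Thus $\sup_\Theta y^\top\bar Ky=2Y^2+8m+2\,\mathrm{OPT}+o(1)$.

Fix $\sigma^2=1$ and $a=n^{-10}$. Uniformly in $\Theta$,
$$\ell=\tfrac12\big(|y|^2+an-a\,y^\top\bar Ky\big)+O(a^2n^4).$$
So $\inf\ell$ equals a known constant minus $a\cdot\mathrm{OPT}$, up to $o(a)$. An estimate with error $a/10$ determines $\mathrm{OPT}$. $\square$
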